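\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Structural Controllability Criterion for Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the criterion of Zhu, Lu, Azuma and Zheng for synchronous Boolean control networks (\texttt{BCNs}). Let the edges of a digraph record exactly the variables on which each node depends. The criterion says that all \texttt{BCNs} with this digraph are controllable if and only if it is a disjoint union of in-trees whose leaves are inputs. Necessity is read from one trajectory of one test network, which runs from the all-zero state to the all-one state. Sufficiency follows from two facts: every state has a predecessor, and an acyclic network forgets its initial state. No virtual nodes, layers or shift registers are needed. The same argument covers \texttt{BCNs} whose inputs enter arbitrary node functions, and it determines the shortest control horizon that serves all \texttt{BCNs} on a digraph meeting the criterion.
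\end{abstract}

\section{Introduction}
Boolean networks (\texttt{BNs}) go back to Kauffman's work on gene regulation \cite{kauffman}. Each node holds one bit, and all nodes are updated at the same time. With $n\geq 1$ state variables and $m$ inputs, one obtains the Boolean control network (\texttt{BCN})
\begin{equation}\label{e-general}
x_k(t+1)=f_k({\bf x}(t),{\bf u}(t)),\quad k\in\{1,\ldots,n\}.
\end{equation}
Graph criteria for controllability are often stated for the case in which each input overwrites a node of its own:
\begin{equation}\label{e-special}
\left\{\begin{aligned}
x_j(t+1)&=u_j(t), && j\in\{1,\ldots,m\},\\
x_k(t+1)&=f_k({\bf x}(t)), && k\in\{m+1,\ldots,n\}.
\end{aligned}\right.
\end{equation}

\subsection{Motivations and Related Works}
Akutsu {\em et al.} showed that deciding whether a \texttt{BCN} can be steered between two given states is NP-hard \cite{akutsu}, and general tests such as that of Laschov and Margaliot work on all $2^n$ states \cite{laschov}. Conditions on the wiring alone are therefore valuable. For conjunctive networks, they were found by Weiss {\em et al.} \cite{weiss} and by Gao {\em et al.} \cite{gao}. Zhu {\em et al.} then characterized the digraphs on which \emph{every} \texttt{BCN} (\ref{e-special}) is controllable \cite[Theorem 1]{zhu}, and built their aggregation and pinning methods on this criterion. The property is called structural controllability in \cite{zhu} and strong structural controllability in the journal article \cite{zhu-tac}.

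The proof in \cite{zhu} has two sources of length. On the side of necessity, ({\bf P1}) {\bf different defects of the digraph are excluded by different networks and different target states}. On the side of sufficiency, ({\bf P2}) {\bf the inputs have to be timed along the branches of each tree}. For this purpose the branches are padded to equal length with virtual nodes and then loaded like shift registers, as the paths are in \cite{weiss}.

Two other lines of work bear on ({\bf P2}). By Robert's theorem, all trajectories of a \texttt{BN} with an acyclic digraph reach the same fixed point \cite{robert}. With inputs, the corresponding loss of memory is that of definite automata \cite{perles}; see also the acyclic modules of \cite{perrot}. More recently, Fok {\em et al.} observed that controllability forces the update map of the uncontrolled nodes to be onto, and stated a layer-by-layer surjectivity condition that suffices for cyclically layered networks \cite[Theorems 4.3 and 4.2]{fok}.

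\subsection{Contributions}
The criterion belongs to \cite{zhu}. This paper contributes a simpler proof of it, which invokes no earlier result.
\begin{itemize}
\item[I.] For ({\bf P1}), one test network is attached to each digraph. If this network can be steered from the all-zero state to the all-one state, then all the graph conditions follow.
\item[II.] For ({\bf P2}), the whole network is run backwards from the target, without regard to the state at which the run ends. The resulting inputs work from every initial state, so no timing is required.
\item[III.] The argument extends to the general form (\ref{e-general}). For structurally controllable \texttt{BCNs}, it also yields the fixed-time and trajectory corollaries of \cite{zhu}, with a proof that the horizon stated there cannot be shortened.
\end{itemize}

\subsection{Organization}
Section \ref{sec-pre} fixes the definitions. Section \ref{sec-main} proves the criterion and its corollaries, and compares the proof with earlier ones. Section \ref{sec-example} gives an example, and Section \ref{sec-conclusion} closes the paper.

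\subsection{Notation and Terminology}
We write $\mathscr{D}=\{0,1\}$ and $[p,q]=\{p,\ldots,q\}$. The all-zero and all-one states are ${\bf 0}$ and ${\bf 1}$, and $\overline{z}$ is the negation of $z$. Paths and cycles are directed, and a self loop counts as a cycle. The length of a path is its number of edges.

\section{Preliminaries}\label{sec-pre}
\subsection{System Description}
The \emph{network structure} ${\bf G}$ of a \texttt{BCN} is a digraph with a \emph{state node} $v_k$ for each $x_k$ and a \emph{generator} for each $u_j$. It has an edge $(v,v_k)$ exactly when $f_k$ depends on the variable of $v$, that is, when flipping that variable alone changes $f_k$ at some point. This is the convention of minimal representation used in \cite{zhu}. In particular, every edge ends at a state node, and $f_k$ is constant if and only if $v_k$ has no in-neighbor.

For \texttt{BCN} (\ref{e-special}), we keep the names used in \cite{zhu}. The vertices $v_1,\ldots,v_m$ are \emph{control nodes}, and $v_{m+1},\ldots,v_n$ are \emph{simple nodes}. A \emph{channel} is a state node with exactly one out-neighbor and no self loop.

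A \emph{root in-tree} is an acyclic digraph in which one vertex, the \emph{root}, has no out-edge and every other vertex has exactly one. Its \emph{leaves} are its vertices without in-edges. A \emph{disjoint union} of in-trees has no edges other than those of the trees.

\subsection{Structural Concepts of BCNs}
\begin{definition}[see \cite{akutsu,zhu}]
A \texttt{BCN} is controllable if, whichever $\alpha,\beta\in\mathscr{D}^n$ are given, some finite input sequence steers it from $\alpha$ to $\beta$.
\end{definition}

\begin{definition}[see \cite{zhu}]
Two \texttt{BCNs} of form (\ref{e-special}) are structurally equivalent if they share the same network structure. A \texttt{BCN} is structurally controllable if every \texttt{BCN} structurally equivalent to it is controllable. For form (\ref{e-general}), the definitions are the same, with (\ref{e-general}) in place of (\ref{e-special}).
\end{definition}

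\section{Structural Controllability of BCNs}\label{sec-main}
\subsection{The Criterion and Its Proof}
\begin{theorem}[see {\cite[Theorem 1]{zhu}}]\label{thm-main}
For \texttt{BCN} (\ref{e-special}) with network structure ${\bf G}$, the statements below are equivalent:
\begin{itemize}
\item[1)] the \texttt{BCN} is structurally controllable;
\item[2)] ${\bf G}$ is a disjoint union of root in-trees, and every leaf is a generator;
\item[3)] ${\bf G}$ has no cycle, every simple node has an in-neighbor, and all in-neighbors of simple nodes are channels.
\end{itemize}
\end{theorem}

\begin{proof}
${\bf 1)\Rightarrow 3)}$. Define a \emph{test network} on ${\bf G}$ as follows. A vertex with value $z$ sends $z$ to its out-neighbor of smallest index and $\overline{z}$ to all its other out-neighbors. Each state node takes the conjunction of what it receives, or the constant $0$ if it has no in-neighbor. A conjunction of literals in distinct variables depends on all of them, and each control node still copies its input. So the test network is structurally equivalent to the given one, and it has a trajectory with ${\bf x}(0)={\bf 0}$ and ${\bf x}(T)={\bf 1}$, where $T\geq 1$.

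Since ${\bf x}(T)={\bf 1}$, every state node has an in-neighbor, and every edge carries $1$ at time $T-1$. As $z$ and $\overline{z}$ cannot both be $1$, no vertex has a second out-neighbor. Hence no edge is negated. The nodes of a cycle would therefore stay at $0$ forever, each receiving $0$ from the one before it. We have shown:
\begin{quote}
({\bf C}) ${\bf G}$ is acyclic, every state node has an in-neighbor, and every vertex has at most one out-neighbor.
\end{quote}
The in-neighbors of simple nodes are state nodes, so ({\bf C}) gives 3).

${\bf 3)\Rightarrow 2)}$. In (\ref{e-special}), each generator has one out-neighbor, each control node has an in-neighbor, and state nodes feed only simple nodes. So 3) gives ({\bf C}). By ({\bf C}), following out-edges from any vertex leads to a unique vertex without out-edges. Group the vertices by this endpoint. No edge leaves a group, each group is a root in-tree, and no state node is a leaf.

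${\bf 2)\Rightarrow 1)}$. Take any \texttt{BCN} with structure ${\bf G}$ and any $\alpha,\beta\in\mathscr{D}^n$. By 2), the in-neighbor sets of the state nodes are nonempty and pairwise disjoint. Thus $f_1,\ldots,f_n$ are nonconstant functions of disjoint sets of variables, and their values can be prescribed independently. In other words, every state has a predecessor under some input. Stepping back $n$ times from $\beta$ gives $n$ inputs that steer \emph{some} state $\gamma$ to $\beta$.

Apply the same inputs from $\alpha$. If the two trajectories differ at a state node at time $t\geq1$, then they differ at one of its in-neighbors at time $t-1$. That in-neighbor is a state node, because the inputs agree. A difference at time $n$ would thus trace back through $n+1$ state nodes. Two of them would coincide, which gives a cycle. Hence $\alpha$ is also steered to $\beta$.
\end{proof}

\begin{remark}
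The step $1)\Rightarrow 3)$ uses only one trajectory. Consequently, all \texttt{BCNs} with structure ${\bf G}$ are controllable if and only if the test network on ${\bf G}$ can be steered from ${\bf 0}$ to ${\bf 1}$.
\end{remark}

\subsection{General Inputs, Fixed Time and Trajectories}
The proof of Theorem \ref{thm-main} is complete, and this subsection records what else it gives. The general form (\ref{e-general}) is mentioned in \cite{zhu} as an extension, without a separate statement.

\begin{corollary}\label{cor-general}
For \texttt{BCN} (\ref{e-general}), statement 1), statement 2) and condition ({\bf C}) are equivalent.
\end{corollary}
\begin{proof}
Form (\ref{e-special}) was used only to pass between 3) and ({\bf C}), and to check that the test network has that form too. The chain $1)\Rightarrow({\bf C})\Rightarrow 2)\Rightarrow 1)$ therefore holds for (\ref{e-general}) as written.
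\end{proof}

Statement 3) cannot be added to this list. The \texttt{BCN} $x_1(t+1)=x_2(t+1)=u_1(t)$ has no cycle and both its nodes are fed by a generator, but it is not controllable.

The next two results recover Corollaries 1 and 2 of \cite{zhu}. In both, the \texttt{BCN} may have either form, and $\ell$ denotes the length of a longest path in ${\bf G}$.

\begin{corollary}\label{cor-time}
Let a \texttt{BCN} be structurally controllable, and let $T\geq 0$. All structurally equivalent \texttt{BCNs} can be steered between any two states in exactly $T$ steps if and only if $T\geq\ell$.
\end{corollary}
\begin{proof}
Let $T\geq\ell$, and trace back a difference at time $T$ between two trajectories with the same inputs. This gives a path of length $T$ through state nodes. Its first vertex has an in-neighbor, so it extends to a path longer than $\ell$, which is impossible. Therefore
\begin{equation}\label{e-forget}
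{\bf x}(T)\text{ does not depend on }{\bf x}(0)\text{ for }T\geq\ell.
\end{equation}
Stepping back $T$ times from the target now gives the required inputs.

Let $T<\ell$, and let $w_0,\ldots,w_\ell$ be a longest path. By ({\bf C}), the test network has no negations. So if $w_\ell$ has value $1$ at time $T$ in that network, then the state node $w_{\ell-T}$ has value $1$ at time $0$. Hence ${\bf 0}$ cannot be steered to ${\bf 1}$ in $T$ steps.
\end{proof}

\begin{corollary}\label{cor-trajectory}
Let a \texttt{BCN} be structurally controllable, and let ${\bf x}_R$ list the values of the state nodes that are roots. For any prescribed values $s(\ell),s(\ell+1),\ldots$ of ${\bf x}_R$, there is an input sequence that gives ${\bf x}_R(t)=s(t)$ for all $t\geq\ell$, from every initial state.
\end{corollary}
\begin{proof}
No $f_k$ depends on a root, so the root values of a predecessor can be chosen freely. Fix $T\geq\ell$ and step back $T$ times from a state with root values $s(T)$. This gives an input word of length $T$ for which ${\bf x}_R(t)=s(t)$, $t\in[\ell,T]$. By (\ref{e-forget}), the word works from every initial state. The prefixes of these words, over all $T$, form an infinite, finitely branching rooted tree. By K\H{o}nig's lemma, such a tree has an infinite branch, and any infinite branch is a sequence as required.
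\end{proof}

\subsection{Discussions and Comparisons}
The comparison below is with the text of \cite{zhu}; the full text of \cite{zhu-tac} was not consulted.
\begin{itemize}
\item[1)] For $1)\Rightarrow3)$, \cite{zhu} uses a disjunctive network to exclude cycles, a conjunctive network to find one channel in front of each simple node, and a mixed network to exclude branching. Each has its own target state. Here one network and one target suffice, and no defect has to be located first. The last step of the trajectory rules out the negations, and the same trajectory then rules out cycles.
\item[2)] For $3)\Rightarrow2)$, \cite{zhu} sorts each weak component topologically and proves that it has only one sink. Here the trees are obtained by following out-edges.
\item[3)] For $2)\Rightarrow1)$, \cite{zhu} reduces to one tree, enlarges it with virtual nodes, and assigns values layer by layer to feed a shift register. Here the network is not modified, and no distance between vertices is needed. The backward run may end at any state $\gamma$, so unequal branches cause no difficulty.
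\end{itemize}

Several ingredients come from earlier work. That a cycle of conjunctions stays at zero is the argument of \cite[Proposition 4]{weiss} and of the necessity part of \cite[Theorem 1]{gao}. The clash between $z$ and $\overline{z}$ is a variant of the clash in \cite{zhu} between a conjunction equal to $1$ and a disjunction equal to $0$. The independent choice of preimages at different nodes also appears in \cite{zhu}, within a layer, and surjectivity is tied to controllability in \cite{fok}. Tracing a difference backwards is the standard reasoning behind Robert's theorem \cite{robert}. What this paper adds is the single test network, and the use of predecessors together with loss of memory in place of the input schedule.

\section{An Illustrative Example}\label{sec-example}
With $\oplus$ denoting addition modulo $2$, consider
\begin{equation*}
\begin{aligned}
x_1(t+1)&=u_1(t), & x_3(t+1)&=\overline{x_1(t)},\\
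x_2(t+1)&=u_2(t), & x_4(t+1)&=x_2(t)\oplus x_3(t).
\end{aligned}
\end{equation*}
Its structure is one in-tree with branches of lengths $3$ and $2$, so $\ell=3$. A state $y$ is reached from $(\overline{y_3},0,y_4,0)$ under the input $(y_1,y_2)$. Three backward steps from $\beta=1011$ give
\begin{equation*}
\gamma=1000\xrightarrow{00}0000\xrightarrow{00}0010\xrightarrow{10}1011.
\end{equation*}
From an arbitrary state $(a,b,c,d)$, the same inputs produce $(0,0,\overline{a},b\oplus c)$, then $(0,0,1,\overline{a})$, and then $\beta$.

Now add the edge $(v_1,v_4)$ to the structure. The test network has $f_3=x_1$ and $f_4=\overline{x_1}\wedge x_2\wedge x_3$. The state ${\bf 1}$ has no predecessor, and structural controllability is lost.

\section{Conclusion}\label{sec-conclusion}
The structural controllability criterion of \cite{zhu} has been proved in full from two trajectories: a run of the test network from ${\bf 0}$ to ${\bf 1}$, and a backward run of the given network from its target. The same two runs handle inputs that enter arbitrary node functions. When the criterion holds, they also show that the shortest horizon common to all \texttt{BCNs} on the digraph is the length of its longest path.

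\end{document}
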